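# Removing the saturation of implicit iteration methods in Hilbert scales by a small operator-dependent change of the penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear problems with degree of ill-posedness $a$, regularization in a Hilbert scale $(X_p)$ with a penalty of order $s$ is known to be order optimal up to the smoothness $p=2s+a$. We show that this limit disappears after an arbitrarily small change of the penalty. Let $s>0$ and let the operator be conditionally stable, with any modulus, on the unit ball of $X_s$. For every $\varepsilon>0$ we construct a Hilbert norm within the factor $1+\varepsilon$ of $\|\cdot\|_s$ in which smoothness implies source conditions of all orders. The norm depends on the operator, but not on the data or on $p$. With this penalty, geometrically decreasing parameters and the discrepancy principle, implicit iteration attains for every $p\ge s$ the best rate that the stability estimate can guarantee. No link condition, operator monotonicity or convexity is needed. For integer $s$ the result also holds for the Sobolev spaces of a bounded Lipschitz domain, without boundary conditions. For a penalty of order $s$ that is fixed independently of the operator, we prove that the limit $2s+a$ cannot be exceeded.

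*Keywords:* ill-posed problems, implicit iteration, Hilbert scales, saturation, conditional stability, source conditions, triangular operators.

## 1. Introduction

We study a linear ill-posed equation
$$Ax=y \tag{1.1}$$
with a bounded injective operator between Hilbert spaces. Its solution $x^\dagger$ is to be recovered from data $y^\delta\in Y$ with $\|y-y^\delta\|\le\delta$. Smoothness is measured in a decreasing family $(X_p)_{p\ge0}$ of Hilbert spaces with norms $\|\cdot\|_p$, and the error in the norm $\|\cdot\|$ of $X=X_0$. The standard choice is a *Hilbert scale*, where $\|x\|_p=\|G^{-p}x\|$ for a bounded, injective, self-adjoint operator $G\ge0$.

Fix $s>0$, assume $A\in\mathcal L(X_s,Y)$, and let $D$ be an isomorphism of $X_s$. The *implicit iteration* starts at $x_0^\delta=0$ and computes
$$x_k^\delta=\operatorname*{argmin}_{x\in X_s}\Big\{\|Ax-y^\delta\|^2+\alpha_k\|D(x-x_{k-1}^\delta)\|_s^2\Big\},\qquad k=1,\dots,n, \tag{1.2}$$
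with $\alpha_k>0$. Other starting values are handled by translation. For $D=I$ this is the method of Jin and Tautenhahn [10].

For $D=I$ and $n=1$, Natterer [15] deduced from $\|Ax\|\sim\|G^ax\|$ and $x^\dagger\in X_p$ that a suitable parameter gives
$$\|x_n^\delta-x^\dagger\|=O(\delta^{p/(a+p)})\qquad\text{provided } p\le 2s+a. \tag{1.3}$$
Later work covers

1. a posteriori parameter choices and general regularization schemes [6, 16, 21];
2. general *link conditions* [12, 14],
$$m\|\varrho(G)x\|\le\|Ax\|\le M\|\varrho(G)x\|; \tag{1.4}$$
3. the iteration (1.2), where for $p\ge s$ the left inequality of (1.4) suffices, but certain functions must be operator monotone or convex [10];
4. Tikhonov regularization under conditional stability estimates, also for nonlinear problems [4, 5].

For $\varrho(t)=t^a$ the hypotheses of [10] again impose $p\le2s+a$, although the iteration can have infinite qualification. The same limit appears in [5]. Raising $s$ only moves the window $s\le p\le 2s+a$ to which the one-sided theory applies. To our knowledge, a penalty of order $s$ has been shown to give higher rates only under further hypotheses, such as commutation of $G$ and $A^*A$ [6, Section 8.5] or link conditions for higher powers [20].

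Our main result removes the limit and the link condition together. Put $\psi_p(t)=t^p\varrho(t)$, with $\varrho$ positive, continuous and nondecreasing, and assume only
$$\sup\{\|x\|:\ \|x\|_s\le1,\ \|Ax\|\le\delta\}\le K\,[\psi_s^{-1}(\delta)]^s . \tag{1.5}$$
Without (1.5), no method can have this rate on the unit ball of $X_s$. We construct $D$ with $\|D\|,\|D^{-1}\|\le1+\varepsilon$ such that the iteration, with parameters obeying (2.1) and stopped by the discrepancy principle, satisfies
$$\|x_n^\delta-x^\dagger\|\le c\,E\,[\psi_p^{-1}(\delta/E)]^p\qquad\text{for every } p\ge s \text{ and } \|x^\dagger\|_p\le E. \tag{1.6}$$
One operator $D$ serves all $p$ and all $\varrho$ for which (1.5) holds. The constant $c$ depends on $p$ and $\varepsilon$, but not on $\delta$ or $E$.

The result holds in every Hilbert scale. For integer $s$ it also holds for the Sobolev spaces $H^p(\Omega)$ of a bounded Lipschitz domain, which with their usual norms do not form a Hilbert scale [17]. The operator $D$ is built from the spectral decomposition of $A^*A$, and we prove that some dependence on $A$ is unavoidable.

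Section 2 contains the assumptions and the results on triangular operators that replace operator monotonicity. Section 3 constructs the penalty. Sections 4 and 5 give error bounds for an a priori choice of $n$ and for the discrepancy principle. Section 6 proves saturation for a fixed penalty, and Section 7 discusses implementation and examples.

## 2. Preliminaries

Spaces may be real or complex. The letter $c$ denotes constants, not always the same, that are independent of $\delta$, $E$, $n$, $x^\dagger$ and $y^\delta$.

### 2.1. Properties of the iteration

Put $\sigma_n=\sum_{k=1}^n1/\alpha_k$. Except in Section 6 we assume that, for some $b>1$,
$$\sigma_n\to\infty\qquad\text{and}\qquad\sigma_k\le b\,\sigma_{k-1}\quad(k\ge2). \tag{2.1}$$
Constant and geometrically decreasing sequences $(\alpha_k)$ qualify. In [10] the second condition is imposed only on the last step. We need it at every step.

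Let $T=AD^{-1}:X_s\to Y$. Adjoints of $A$ and $T$ always refer to the inner product of $X_s$. With
$$r_n(\lambda)=\prod_{k=1}^n(1+\lambda/\alpha_k)^{-1},\qquad g_n(\lambda)=\frac{1-r_n(\lambda)}{\lambda},$$
the normal equations of (1.2) give, for every $x\in X_s$ and $n\ge0$,
$$D(x_n^\delta-x)=-r_n(T^*T)Dx+g_n(T^*T)T^*(y^\delta-Ax),\qquad y^\delta-Ax_n^\delta=r_n(TT^*)y^\delta. \tag{2.2}$$
Since $0\le r_n\le1$ and $g_n\le\sigma_n$ [10, Proposition 2.1],
$$\|g_n(T^*T)T^*\|\le\sqrt{\sigma_n},\qquad\|Tg_n(T^*T)T^*\|\le1. \tag{2.3}$$
The method has infinite qualification [8]. We use this fact in the following form.

**Proposition 2.1.** *For every integer $N\ge1$ there is $c_N$ such that*
$$r_n(\lambda)\le r_{n-1}(\lambda)\le c_N(1+\sigma_n\lambda)^{-N}\qquad(n\ge1,\ 0\le\lambda\le\|T\|^2). \tag{2.4}$$

*Proof.* Let $f_k=(1+\sigma_k\lambda)^Nr_k(\lambda)$. For $k\ge2$ put $h=\lambda/\alpha_k$ and $w=h/(1+\sigma_{k-1}\lambda)$. Then $w\le b-1$, so
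$$\frac{f_k}{f_{k-1}}=\frac{(1+w)^N}{1+h}\le\frac{1+Nb^{N-1}w}{1+h}.$$
If $1+\sigma_{k-1}\lambda\ge Nb^{N-1}$, this gives $f_k\le f_{k-1}$. Otherwise $f_k\le(1+\sigma_k\lambda)^N\le(Nb^N)^N$. Since $\sigma_1\lambda$ is bounded, the $f_k$ are uniformly bounded and (2.4) holds for $n=1$. For $n\ge2$ use $(1+\sigma_n\lambda)^Nr_{n-1}(\lambda)\le b^Nf_{n-1}$. ∎

### 2.2. Smoothness and stability assumptions

We call an operator *positive* if it is bounded, self-adjoint, nonnegative and injective. For such an operator $G$, the range $\mathcal R(G^q)$ carries the norm $\|G^{-q}x\|$. An *index function* is a continuous nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$ with $\varphi(0+)=0$.

The family $(X_p)_{p\ge0}$ is an *interpolation scale* if its embeddings are dense and continuous and $(X_p,X_q)_{\theta,2}=X_{(1-\theta)p+\theta q}$ with equivalent norms for $0<\theta<1$. We need two standard facts.

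- **(F1)** If a Hilbert space $Z_1$ is densely and continuously embedded in a Hilbert space $Z$, there is a positive operator $G$ in $Z$ with $Z_1=\mathcal R(G)$ and $(Z,Z_1)_{\theta,2}=\mathcal R(G^\theta)$ [3, Section 3].
- **(F2)** Let $B_0,B_1\ge0$ be self-adjoint. If $\|W\|\le c_0$ and $\|B_0Wx\|\le c_1\|B_1x\|$ on the domain of $B_1$, then $\|B_0^\theta Wx\|\le c_0^{1-\theta}c_1^\theta\|B_1^\theta x\|$ for $0\le\theta\le1$. This is the Heinz–Kato inequality [11].

**Assumption A1.** The family $(X_p)$ is an interpolation scale, and for some $0<\nu\le s$,
$$|(x,z)_s|\le c\,\|x\|_{s-\nu}\|z\|_{s+\nu}\qquad(x\in X_s,\ z\in X_{s+\nu}). \tag{2.5}$$

**Example 2.2.** A Hilbert scale satisfies A1 with $\nu=s$.

For a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, the spaces $H^p(\Omega)$ form an interpolation scale [3, Section 4]. For integer $s$, the inner product $\sum_{|\alpha|\le s}(\partial^\alpha x,\partial^\alpha z)_{L^2}$ satisfies (2.5) for every $\nu<1/2$. Indeed, $\partial^\alpha$ maps $H^{s\pm\nu}(\Omega)$ into $H^{\pm\nu}(\Omega)$. The last two spaces are in duality because extension by zero is bounded on $H^\nu(\Omega)$ [13, Chapter 3].

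Stability is described by the modulus of continuity
$$\omega(\delta)=\sup\{\|x\|:\ \|x\|_s\le1,\ \|Ax\|\le\delta\}. \tag{2.6}$$
It is positive, bounded and nondecreasing, and $\omega(\delta)/\delta$ is nonincreasing. Hence it is continuous.

Let $\varrho:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing. For $p>0$, the function $\psi_p(t)=t^p\varrho(t)$ is an increasing bijection of $(0,\infty)$.

**Assumption A2.** For some $K$ and all $\delta>0$ we have $\omega(\delta)\le K[\psi_s^{-1}(\delta)]^s$.

**Assumption A3.** For some $p\ge s$ and $E>0$, the solution lies in $M_{p,E}=\{x\in X_p:\|x\|_p\le E\}$.

Dividing $x$ by $\|x\|_s+\|Ax\|/\psi_s(t)$, we see that A2 implies
$$\|x\|\le K\Big(t^s\|x\|_s+\frac{\|Ax\|}{\varrho(t)}\Big)\qquad(x\in X_s,\ t>0). \tag{2.7}$$
Conversely, (2.7) implies A2 with the constant $2K$.

**Remark 2.3.** Assumption A2 is weak in three respects.

(i) If $\|Ax\|\le\delta$, the data $y^\delta=0$ are admissible for both $x$ and $-x$. So every method has worst case error at least $\omega(\delta)$ on $M_{s,1}$. Therefore A2 holds as soon as some method has the rate $O([\psi_s^{-1}(\delta)]^s)$ on that set.

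(ii) In a Hilbert scale, the left inequality of (1.4) implies (2.7). To see this, split $x$ at the spectral value $t$ of $G$.

(iii) Whenever $\omega(0+)=0$, A2 holds for the function $\varrho$ defined by $[\psi_s^{-1}(\delta)]^s=\omega(\delta)+\delta$. By a weak compactness argument, this covers every injective $A$ if $X_s$ is compactly embedded in $X$.

**Remark 2.4** (order optimality). Let $t=\psi_p^{-1}(\delta/E)$, and suppose that some $x\ne0$ obeys
$$\|x\|_p\le c\,t^{-p}\|x\|,\qquad\|Ax\|\le c\,\varrho(t)\|x\|. \tag{2.8}$$
Normalize $x$ so that $\|x\|=Et^p/c$. The argument of Remark 2.3(i) shows that every method has worst case error at least $Et^p/c$ on $M_{p,E}$. Thus (1.6) is order optimal. This applies in two common situations.

(i) In a Hilbert scale, (2.8) follows from the right inequality of (1.4) when $t$ is in the spectrum of $G$. The choice $A=\varrho(G)$ shows that no better order than (1.6) can be deduced from A2.

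(ii) Let $X_p=H^p(\Omega)$, and let $A:L^2(\Omega)\to Y$ have singular values $\mu_k\le c_1\varrho(c_1k^{-1/d})$. For $t\le1$ take $k=\lceil(c_1/t)^d\rceil$ disjointly supported translates of a bump function, scaled to width of order $k^{-1/d}$. All elements of their span satisfy the first inequality of (2.8). By the minimax principle, one of them satisfies the second.

### 2.3. Exploiting triangularity

In this subsection and the next, $S$, $G$ and $H$ are positive operators in an arbitrary Hilbert space $Z$. We write $P_G(t)$ for the spectral projection of $G$ belonging to $[t,\infty)$.

**Definition 2.5.** An operator $W\in\mathcal L(Z)$ is *lower triangular* with respect to $S$ if $P_S(\tau)W=P_S(\tau)WP_S(\tau)$ for all $\tau>0$.

These operators form a norm closed algebra. Part (ii) of the next proposition is the principle behind Olson's spectral order [19]: an inclusion of spectral subspaces gives inequalities for all monotone functions.

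**Proposition 2.6.** *Let $W\in\mathcal L(Z)$.*

*(i) If $W$ is lower triangular with respect to $S$, then $\|SWx\|\le\|W\|\,\|Sx\|$.*

*(ii) If $W\mathcal R(P_G(t))\subset\mathcal R(P_H(c_0t))$ for some $c_0>0$ and all $t>0$, then for every index function $\varphi$ and every $x\in\mathcal R(\varphi(c_0G))$,*
$$\|\varphi(H)^{-1}Wx\|\le\|W\|\,\|\varphi(c_0G)^{-1}x\|.$$

*Proof.* Part (i) follows from $\|Sx\|^2=\int_0^\infty2\tau\|P_S(\tau)x\|^2d\tau$ and $\|P_S(\tau)Wx\|\le\|W\|\,\|P_S(\tau)x\|$.

In (ii) we have $\|(I-P_H(t))Wx\|\le\|W\|\,\|(I-P_{c_0G}(t))x\|$ for all $t$. By the spectral theorem,
$$\|\varphi(H)^{-1}z\|^2=\frac{\|z\|^2}{\varphi(\infty)^2}+\int_0^\infty\|(I-P_H(t))z\|^2\,d(-\varphi^{-2})(t). \tag{2.9}$$
Take $z=Wx$ and compare with the same formula for $c_0G$ and $x$. ∎

### 2.4. Two triangular corrections

From now on $H=\chi(S)$ with an index function $\chi$, and triangularity refers to $S$.

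The first correction turns an approximate inclusion of spectral subspaces into an exact one. The contraction in its proof adapts the classical factorization along a chain of projections [7]. Triangular truncation is unbounded in general, but the decay (2.10) controls it for the operators that occur.

**Proposition 2.7.** *Suppose that, with $\kappa\ge1$ and $\nu>0$,*
$$\|(I-P_H(t))P_G(u)\|\le\kappa\,(t/u)^\nu\qquad(0<t\le u). \tag{2.10}$$
*Let $\gamma>0$ satisfy $\eta:=\kappa\gamma^\nu\le1/16$. Then there is a lower triangular operator $L$ such that*
$$\|L-I\|\le3\eta,\qquad L\,\mathcal R(P_G(u))\subset\mathcal R(P_H(\gamma^3u))\quad(u>0).$$

*Proof.* For $j\in\mathbb Z$ let $P_j=P_G(\gamma^{2j-1})$ and $Q_j=P_H(\gamma^{2j})$. Both sequences vanish for sufficiently negative $j$ and increase strongly to $I$. Put $\Delta_j=Q_j-Q_{j-1}$ and $\beta=\eta/(1-\eta)$. By (2.10),
$$\|(I-Q_k)P_j\|\le\kappa\gamma^{\nu(2k-2j+1)}\le\eta^{k-j+1}\qquad(k\ge j). \tag{2.11}$$
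We sum block matrices along their diagonals. The blocks on one diagonal have mutually orthogonal initial spaces and mutually orthogonal ranges. Their sum therefore converges strongly, and its norm is the supremum of their norms.

*First step.* Define
$$F=\sum_{i>j}\Delta_i(P_j-P_{j-1}).$$
By (2.11) the block $(i,j)$ has norm at most $\eta^{i-j}$, so $\|F\|\le\beta$. Moreover $\Delta_iF=\Delta_iP_{i-1}$. For $x\in\mathcal R(P_j)$ and $i>j$ this gives $\Delta_i(I-F)x=0$. Hence
$$(I-F)\,\mathcal R(P_j)\subset\mathcal R(Q_j). \tag{2.12}$$

*Second step.* Let $\mathcal T$ be the Banach space of all $V\in\mathcal L(Z)$ with $\Delta_iV\Delta_k=0$ for $i<k$. For $V\in\mathcal T$ and $i\le k$,
$$\Delta_iFV\Delta_k=\Delta_iP_{i-1}(I-Q_{k-1})V\Delta_k .$$
By the adjoint of (2.11), this block has norm at most $\eta^{k-i+1}\|V\|$. Thus
$$U(V):=\sum_{i\le k}\Delta_iFV\Delta_k\qquad\text{satisfies}\qquad\|U(V)\|\le\beta\|V\|.$$
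The operator $\Phi(V)=FV-U(V)$ has vanishing blocks for $i\le k$. So $\Phi$ is a linear map of $\mathcal T$ into itself with norm at most $2\beta<1$.

Let $V\in\mathcal T$ solve $V=I+\Phi(V)$. Then $\|V-I\|\le2\beta/(1-2\beta)$. Hence $L=V^{-1}$ exists, and
$$\|L-I\|\le\frac{2\beta}{1-4\beta}\le3\eta .$$

*Third step.* The equation for $V$ reads $(I-F)V=I-U(V)$, where $\|U(V)\|<1$. Therefore
$$L=(I-U(V))^{-1}(I-F).$$
The operator $U(V)$ leaves every $\mathcal R(Q_j)$ invariant, and so does its Neumann series. With (2.12) we get $L\mathcal R(P_j)\subset\mathcal R(Q_j)$. For $\gamma^{2j-1}\le u<\gamma^{2j-3}$ we have $P_G(u)\le P_j$ and $Q_j\le P_H(\gamma^3u)$. This proves the inclusion.

It remains to check triangularity. Given $\tau>0$, choose $j$ with $\gamma^{2j}\le\chi(\tau)<\gamma^{2j-2}$. Then $Q_{j-1}\le P_S(\tau)\le Q_j$. Since $Q_j(V-I)=Q_j(V-I)Q_{j-1}$, it follows that $P_S(\tau)V=P_S(\tau)VP_S(\tau)$. So $V$ is lower triangular, and so is $L=\sum_{l\ge0}(I-V)^l$. ∎

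The second correction restores the norm $\|Sx\|$ exactly. It is a Gram–Schmidt factorization along a discrete chain, a classical construction (see [2]).

**Proposition 2.8.** *Let $0<\varepsilon\le1$, and let $L$ be lower triangular with $\|L-I\|\le\varepsilon/6$. There is an isomorphism $R$ of $Z$ with*
$$R\,\mathcal R(P_H(t))\subset\mathcal R(P_H(t/2))\qquad(t>0)$$
*such that $D=RL$ satisfies $\|D\|,\|D^{-1}\|\le1+\varepsilon$ and $\|SDx\|=\|Sx\|$ for all $x$.*

*Proof.* Put $\vartheta=\varepsilon/6$ and $[x]=\|SL^{-1}x\|$. Proposition 2.6(i), applied to $L-I$, gives
$$(1+\vartheta)^{-1}\|Sx\|\le[x]\le(1-\vartheta)^{-1}\|Sx\|. \tag{2.13}$$
By continuity of $\chi$ we can choose $\tau_0>\tau_1>\dots\to0$ with
$$\tau_0>\|S\|,\qquad\tau_{j-1}\le(1+\vartheta)\tau_j,\qquad\chi(\tau_{j-1})\le2\chi(\tau_j).$$
Let $N_j=\mathcal R(P_S(\tau_j))$. Then $N_0=\{0\}$, and $N=\bigcup_jN_j$ is dense in $Z$.

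On $N_j$, both $[x]$ and $\|Sx\|$ are Hilbert norms equivalent to $\|x\|$. Take the orthogonal complement of $N_{j-1}$ in $N_j$ for each of these two norms. Both complements are isomorphic to $N_j/N_{j-1}$. By polar decomposition there is an isometry of the first onto the second. The sum of these isometries is a bijection $R$ of $N$ with
$$RN_j=N_j,\qquad\|SRx\|=[x].$$

To estimate $R$, let $d_j(x)=\min_{z\in N_j}\|S(x-z)\|=\|S(I-P_S(\tau_j))x\|$ for $x\in N$. We have $d_j(Rx)=\min_{z\in N_j}[x-z]$, so (2.13) yields
$$(1+\vartheta)^{-1}d_j(x)\le d_j(Rx)\le(1-\vartheta)^{-1}d_j(x).$$
The quantity
$$\sum_{j\ge1}\tau_j^{-2}\big(d_{j-1}(x)^2-d_j(x)^2\big)=\tau_1^{-2}d_0(x)^2+\sum_{j\ge1}\big(\tau_{j+1}^{-2}-\tau_j^{-2}\big)d_j(x)^2$$
lies between $\|x\|^2$ and $(1+\vartheta)^2\|x\|^2$. All coefficients on its right side are positive. Consequently
$$(1+\vartheta)^{-2}\|x\|\le\|Rx\|\le\frac{1+\vartheta}{1-\vartheta}\|x\|,$$
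and $R$ extends to an isomorphism of $Z$. It follows that
$$\|D^{\pm1}\|\le\frac{(1+\vartheta)^2}{1-\vartheta}\le1+\varepsilon,\qquad\|SDx\|=[Lx]=\|Sx\|.$$

Finally, let $P_H(t)\neq0$, so that $\chi(\tau_0)\ge t$. Take the first $j$ with $\chi(\tau_j)<t$. Then $\chi(\tau_j)\ge t/2$, and hence $P_H(t)\le P_S(\tau_j)\le P_H(t/2)$. The inclusion now follows from $RN_j=N_j$. ∎

## 3. Construction of the penalty

In this section we assume only $\omega(0+)=0$ in place of A2, so the construction does not involve $\varrho$. We work in $Z=X_s$ with
$$S=(A^*A)^{1/2},\qquad H=\omega(S)^{1/s}.$$
The starting point is the implication
$$P_H(t)x=0\quad\Longrightarrow\quad\|x\|\le t^s\|x\|_s. \tag{3.1}$$
To verify it, let $\tau$ be the supremum of all $\tau'\le\|S\|$ with $\omega(\tau')<t^s$. Then $\|Ax\|=\|Sx\|_s\le\tau\|x\|_s$ and $\omega(\tau)\le t^s$.

### 3.1. Hilbert scales

**Theorem 3.1.** *Let $(X_p)$ be the Hilbert scale of $G$, let $\omega(0+)=0$, and let $0<\varepsilon\le1$. There is an isomorphism $D$ of $X_s$ with*
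$$\|D\|,\ \|D^{-1}\|\le1+\varepsilon,\qquad\|ADx\|=\|Ax\|\quad(x\in X_s), \tag{3.2}$$
*such that, for every index function $\varphi$ and whenever the right side is finite,*
$$\|\varphi(H)^{-1}Dx\|_s\le(1+\varepsilon)\,\|\varphi(c_\varepsilon G)^{-1}x\|_s,\qquad c_\varepsilon=\tfrac12(\varepsilon/18)^{3/s}. \tag{3.3}$$

*Proof.* The operator $G$ is also positive in $X_s$. If $P_H(t)x=0$, then (3.1) gives
$$u^s\|P_G(u)x\|_s\le\|G^sx\|_s=\|x\|\le t^s\|x\|_s .$$
Taking adjoints, we obtain (2.10) with $\kappa=1$ and $\nu=s$. Apply Proposition 2.7 with $\gamma=(\varepsilon/18)^{1/s}$, and then Proposition 2.8. The resulting operator $D$ satisfies (3.2) and maps $\mathcal R(P_G(u))$ into $\mathcal R(P_H(c_\varepsilon u))$. Proposition 2.6(ii) gives (3.3). ∎

**Remark 3.2.** Let $s=1$ and $G^2\le S^2$. Then $\omega(\delta)\le\delta$, so (3.3) also holds with $S$ in place of $H$. Operator monotonicity of $\varphi^2$ would give $\|\varphi(S)^{-1}x\|_s\le\|\varphi(G)^{-1}x\|_s$. The theorem provides a substitute for all index functions at once, with constants independent of $A$ and $G$.

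### 3.2. Interpolation scales

Under A1, fact (F1) supplies a generating operator only for each bounded range of indices. We therefore make infinitely many corrections, each negligible in the norms already treated, as in the Mittag-Leffler procedure.

**Theorem 3.3.** *Assume A1 and $\omega(0+)=0$, and let $0<\varepsilon\le1$. There is an isomorphism $D$ of $X_s$ that satisfies (3.2) and*
$$\|H^{-q}Dx\|_s\le c_q\|x\|_{s+q}\qquad\text{for all } q\ge0,\ x\in X_{s+q}. \tag{3.4}$$

*Proof. First step: one order.* By (3.1) and the interpolation inequality, $P_H(t)x=0$ implies $\|x\|_{s-\nu}\le ct^\nu\|x\|_s$. Taking $x=(I-P_H(t))z$ in (2.5) gives
$$\|(I-P_H(t))z\|_s\le c\,t^\nu\|z\|_{s+\nu}.$$
Since $I-P_H(t)$ is a contraction, the left side is at most $c\,\mathcal K(t^\nu,z)$ for every $z\in X_s$. Here $\mathcal K$ is the $K$-functional of the pair $(X_s,X_{s+\nu})$. Formula (2.9) now yields
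$$\|H^{-\nu/2}z\|_s^2\le c\int_0^\infty\xi^{-2}\mathcal K(\xi,z)^2\,d\xi\le c\,\|z\|_{s+\nu/2}^2 .$$

*Second step: doubling the order.* Let $\nu_k=2^{k-1}\nu$ for $k\ge0$. We construct lower triangular operators $L_k$ such that
$$\|H^{-q}L_kz\|_s\le c_{k,q}\|z\|_{s+q}\qquad(0\le q\le\nu_k), \tag{3.5}$$
$$\|H^{-q}(L_{k+1}-L_k)z\|_s\le2^{-k-1}\frac\varepsilon6\,\|z\|_{s+q}\qquad(q\in\mathbb N_0,\ q\le\nu_k/5). \tag{3.6}$$
For $L_0=I$, (3.5) follows from the first step by interpolation.

Suppose that $L_0,\dots,L_k$ have been found. By (3.6) with $q=0$ we have $\|L_k-I\|\le\varepsilon/6$, so $L_k$ is invertible. Apply (F1) to $L_kX_{s+\nu_{k+1}}\subset X_s$ and take a power of the resulting operator. This gives a positive operator $G_k$ in $X_s$ such that $L_k$ is an isomorphism of $X_{s+q}$ onto $\mathcal R(G_k^q)$ for $q=0$ and $q=\nu_{k+1}$. By interpolation, the same holds for all intermediate $q$.

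By (3.5) there is $\kappa\ge1$ with
$$\|H^{-\nu_k}x\|_s\le\kappa\|G_k^{-\nu_k}x\|_s .$$
This implies (2.10) for $G_k$, with exponent $\nu_k$. For small $\gamma$, let $L$ be the operator of Proposition 2.7 and set $L_{k+1}=LL_k$. Proposition 2.6(ii) gives
$$\|H^{-q}Lx\|_s\le2\gamma^{-3q}\|G_k^{-q}x\|_s\qquad(q\ge0),$$
which proves (3.5) for $k+1$. We also have
$$\|L-I\|\le3\kappa\gamma^{\nu_k},\qquad\|H^{-\nu_k}(L-I)x\|_s\le3\kappa\gamma^{-3\nu_k}\|G_k^{-\nu_k}x\|_s .$$
By (F2),
$$\|H^{-q}(L-I)x\|_s\le3\kappa\,\gamma^{\nu_k-4q}\|G_k^{-q}x\|_s\qquad(0\le q\le\nu_k).$$
Put $x=L_kz$. The exponent of $\gamma$ is positive for the finitely many $q$ in (3.6), and neither $\kappa$ nor $G_k$ depends on $\gamma$. So (3.6) holds once $\gamma$ is small enough.

*Third step: the limit.* By (3.6) with $q=0$, the $L_k$ converge in norm to a lower triangular operator $L_\infty$ with $\|L_\infty-I\|\le\varepsilon/6$. Given $q\in\mathbb N$, choose $k$ with $q\le\nu_k/5$. Use (3.5) for this $k$ and sum (3.6) over the indices from $k$ on. This shows that $L_\infty$ maps $X_{s+q}$ boundedly into $\mathcal R(H^q)$. Interpolation extends the conclusion to all $q\ge0$.

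Let $D=RL_\infty$ be given by Proposition 2.8. Then (3.2) holds. By Proposition 2.6(ii), $R$ is bounded on every $\mathcal R(H^q)$, and (3.4) follows. ∎

## 4. A priori parameter choice

In Sections 4 and 5, $D$ is the operator of Theorem 3.3. In a Hilbert scale one may use the operator of Theorem 3.1, for which (3.4) holds with $c_q=(1+\varepsilon)c_\varepsilon^{-q}$.

By (3.2) we have $T^*T=S^2$. Put $\tilde H=\psi_s^{-1}(S)$. Assumption A2 says that $\omega^{1/s}\le K^{1/s}\psi_s^{-1}$. Hence (3.4) turns A3 into the source condition
$$Dx^\dagger=\tilde H^{p-s}v,\qquad\|v\|_s\le cE. \tag{4.1}$$

**Proposition 4.1.** *Assume A1–A3 and (2.1). Let $n\ge1$ and $\tau=\psi_s^{-1}(\sigma_n^{-1/2})$. For $k\in\{n-1,n\}$,*
$$\|r_k(S^2)Dx^\dagger\|_s\le cE\tau^{p-s},\qquad\|Sr_k(S^2)Dx^\dagger\|_s\le cE\psi_p(\tau). \tag{4.2}$$

*Proof.* Let $u>0$ be in the spectrum of $\tilde H$, and put $\xi=\max\{1,\psi_s(u)/\psi_s(\tau)\}$. Since $\varrho$ is nondecreasing, $u\le\tau\xi^{1/s}$. Hence
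$$u^{p-s}\le\tau^{p-s}\xi^{(p-s)/s},\qquad\psi_p(u)=u^{p-s}\psi_s(u)\le\psi_p(\tau)\xi^{p/s}.$$
By (2.4), $r_k(\psi_s(u)^2)\le c_N\xi^{-2N}$. Choose $2N\ge p/s$ and use (4.1). ∎

**Theorem 4.2.** *Under the assumptions of Proposition 4.1,*
$$\|x_n^\delta-x^\dagger\|\le c\Big(E\tau^p+\frac{\delta}{\varrho(\tau)}\Big). \tag{4.3}$$
*Let $t=\psi_p^{-1}(\delta/E)$, and let $n$ be the first index with $\sigma_n\ge\psi_s(t)^{-2}$. If $\delta/E$ is so small that $n\ge2$, then (1.6) holds.*

*Proof.* From (2.2), (2.3) and (4.2),
$$\|x_n^\delta-x^\dagger\|_s\le c\big(E\tau^{p-s}+\delta/\psi_s(\tau)\big),\qquad\|A(x_n^\delta-x^\dagger)\|\le cE\psi_p(\tau)+\delta .$$
Inequality (2.7) at the point $\tau$ gives (4.3).

For the stated $n$, (2.1) implies $\tau\le t$ and $\psi_s(\tau)\ge b^{-1/2}\psi_s(t)$. Therefore $\varrho(\tau)\ge b^{-1/2}\varrho(t)$. Since $\delta/\varrho(t)=Et^p$, we obtain (1.6). ∎

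## 5. Discrepancy principle

Fix $C>1$ and stop at the first $n\ge0$ with
$$\|Ax_n^\delta-y^\delta\|\le C\delta. \tag{5.1}$$
This rule uses neither $p$, $E$ nor $\varrho$. By (2.4),
$$\|r_{n-1}(TT^*)T\|\le c\,\sigma_n^{-1/2}. \tag{5.2}$$
Together with (2.2), this shows that the rule terminates whenever some $x\in X_s$ has $\|Ax-y^\delta\|<C\delta$.

### 5.1. Error bounds without saturation

The following theorem is the main result of the paper.

**Theorem 5.1.** *Assume A1 and $\omega(0+)=0$, and let $0<\varepsilon\le1$. There is an isomorphism $D$ of $X_s$, depending only on $A$, the scale, $s$ and $\varepsilon$, with*
$$(1+\varepsilon)^{-1}\|x\|_s\le\|Dx\|_s\le(1+\varepsilon)\|x\|_s$$
*and the following property. Let $x_n^\delta$ be given by (1.2), (2.1) and (5.1). For every $\varrho$ satisfying A2 and every $p\ge s$, there is a constant $c$ such that*
$$\|x_n^\delta-x^\dagger\|\le cE\,[\psi_p^{-1}(\delta/E)]^p,\qquad\|x_n^\delta-x^\dagger\|_s\le cE\,[\psi_p^{-1}(\delta/E)]^{p-s} \tag{5.3}$$
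*for all $E,\delta>0$, all $x^\dagger\in M_{p,E}$ and all data with $\|Ax^\dagger-y^\delta\|\le\delta$.*

*Proof.* Take $D$ from Theorem 3.3. Let $t=\psi_p^{-1}(\delta/E)$, so that $\delta/\psi_s(t)=Et^{p-s}$.

We first estimate $z=r_n(S^2)Dx^\dagger$. By (2.2) and (5.1),
$$\|Sz\|_s=\|r_n(TT^*)y\|\le(C+1)\delta .$$
Splitting $z$ with the projection $P_{\tilde H}(t)$ and using (4.1), we get
$$\|z\|_s\le t^{p-s}\|v\|_s+\frac{\|Sz\|_s}{\psi_s(t)}\le cEt^{p-s}.$$

Next we estimate $\delta\sqrt{\sigma_n}$, which vanishes for $n=0$. Let $n\ge1$ and $\tau=\psi_s^{-1}(\sigma_n^{-1/2})$. The rule was not met at step $n-1$, so (4.2) gives
$$C\delta<\|r_{n-1}(TT^*)y^\delta\|\le cE\psi_p(\tau)+\delta .$$
Thus $\psi_p(t)\le c\,\psi_p(\tau)$. If $\tau<t$, then $\psi_s(t)/\psi_s(\tau)\le\psi_p(t)/\psi_p(\tau)\le c$. If $\tau\ge t$, the first quotient is at most one. In both cases
$$\delta\sqrt{\sigma_n}=\delta/\psi_s(\tau)\le cEt^{p-s}.$$

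Now (2.2) and (2.3) give the second bound in (5.3). Since $\|A(x_n^\delta-x^\dagger)\|\le(C+1)\delta$, the first follows from (2.7). ∎

Combining this with Remark 2.3(i), we see that the hypothesis cannot be weakened.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, the following are equivalent for each continuous nondecreasing $\varrho>0$.*

*(i) Some method has worst case error $O([\psi_s^{-1}(\delta)]^s)$ on $M_{s,1}$.*

*(ii) The method of Theorem 5.1 has worst case error $O([\psi_p^{-1}(\delta)]^p)$ on $M_{p,1}$ for every $p\ge s$.*

**Remark 5.3.** For $\varrho(t)=t^a$, (4.1) is the Hölder source condition
$$Dx^\dagger\in\mathcal R\big((T^*T)^{\frac{p-s}{2(a+s)}}\big).$$
For $p>s$, Landweber iteration and the conjugate gradient method for $T$, stopped by the discrepancy principle, therefore have error $O(\delta^{(p-s)/(a+p)})$ in $X_s$ [6, Theorems 6.5 and 7.12]. By (2.7) their error in $X$ is $O(\delta^{p/(a+p)})$. So the same norm removes the saturation of these methods too.

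### 5.2. Revisiting the link conditions

When both link inequalities hold, the range $p<s$ is covered as well. For this range we compare with a smooth auxiliary element, as in [9].

**Theorem 5.4.** *Let $(X_p)$ be a Hilbert scale, and let $A\in\mathcal L(X,Y)$ satisfy both inequalities of (1.4). Then the method of Theorem 5.1 satisfies the first bound of (5.3) for every $p>0$.*

*Proof.* Assumption A2 holds by Remark 2.3(ii), so only $p<s$ remains. Define $u$ by $ME\psi_p(u)=(C-1)\delta/2$, and let $\bar x=P_G(u)x^\dagger$. Then
$$\|x^\dagger-\bar x\|\le Eu^p,\qquad\|\bar x\|_s\le Eu^{p-s},\qquad\|y^\delta-A\bar x\|\le\tfrac12(C+1)\delta .$$
In particular, the rule (5.1) terminates. If $n\ge1$, then (5.2) gives
$$C\delta<c\,\sigma_n^{-1/2}\|\bar x\|_s+\tfrac12(C+1)\delta .$$
So $\delta\sqrt{\sigma_n}\le c\|\bar x\|_s$, which is also true for $n=0$.

By (2.2) and (2.3), $\|x_n^\delta-\bar x\|_s\le cEu^{p-s}$. Moreover $\|A(x_n^\delta-\bar x)\|\le2C\delta$. Inequality (2.7) at the point $u$ yields $\|x_n^\delta-x^\dagger\|\le cEu^p$. Finally, $u\le c\,\psi_p^{-1}(\delta/E)$, because $\psi_p(\lambda t)\ge\lambda^p\psi_p(t)$ for $\lambda\ge1$. ∎

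## 6. Saturation for a fixed penalty

At $p=2s+a$, the exponent in (1.3) equals $(2s+a)/(2s+2a)$. We show that no penalty equivalent to $\|\cdot\|_s$ exceeds this exponent for all operators satisfying the link condition. This holds even for infinitely smooth solutions and the best possible parameters. The first step of the proof is a converse result in the spirit of [18].

**Theorem 6.1.** *Let $(X_p)$ be the Hilbert scale of an operator $G$ with non-closed range. Let $A$ satisfy (1.4) with $\varrho(t)=t^a$, $a>0$. Fix any isomorphism $D$ of $X_s$, any $x^\dagger\in X_s\setminus\{0\}$ and any $\varepsilon>0$.*

*Then there is an orthogonal projection $\Pi$ in $Y$, of rank at most one, with the following property. For the operator $\tilde A=(I+\varepsilon\Pi)A$, the iterates (1.2) satisfy*
$$\sup_{\|y^\delta-\tilde Ax^\dagger\|\le\delta}\ \inf_{n,\alpha_1,\dots,\alpha_n}\|x_n^\delta-x^\dagger\|=O(\delta^\zeta) \tag{6.1}$$
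*for no $\zeta>(2s+a)/(2s+2a)$. The operator $\tilde A$ obeys (1.4) with the constants $m$ and $(1+\varepsilon)M$.*

*Proof.* The last assertion is clear. Let $z=Dx^\dagger$, $|T|=(T^*T)^{1/2}$, $Y_0=\overline{\mathcal R(T)}$ and
$$Y_T=\bigcup_{0<\beta<1}\mathcal R\big((TT^*)^{\beta/2}\big)=\bigcup_{0<\beta<1}\big(Y_0,\mathcal R(T)\big)_{\beta,2}.$$

*First step.* We show that if (6.1) holds for $A$ itself with such a $\zeta$, then $z\in T^*Y_T$. We may assume $\zeta<1$. Put $\theta=s/(a+s)$. Since $\||T|Dx\|_s=\|Ax\|\le M\|G^{a+s}x\|_s$, fact (F2) gives
$$\||T|^\theta Dx\|_s\le c\|x\| .$$

For small $\tau>0$ let $h=(I-P_{|T|}(\tau))z$. If $h\ne0$, take $\delta=\|Th\|$ and $y^\delta=T(z-h)$. For any parameters, $Dx_n^\delta$ lies in the range of $P_{|T|}(\tau)$. Therefore
$$c\|x_n^\delta-x^\dagger\|\ge\||T|^\theta h\|_s\ge\tau^{\theta-1}\delta .$$
Comparison with (6.1) gives
$$\||T|h\|_s\le c\,\tau^{\mu},\qquad\mu=\frac{1-\theta}{1-\zeta}>2 .$$
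So the spectral component of $z$ in $[\tau/2,\tau)$ has norm at most $c\tau^{\mu-1}$. Summing over dyadic intervals shows that
$$z\in\mathcal R(|T|^{1+\beta})=T^*\mathcal R\big((TT^*)^{\beta/2}\big)\qquad\text{for }0<\beta<\mu-2 .$$

*Second step.* If $z\notin T^*Y_T$, we take $\Pi=0$. Otherwise $z=T^*w$ with $0\ne w\in Y_T$.

The range of $T$ is not closed. Hence there are unit vectors $f_k$ whose spectral supports for $TT^*$ are disjoint and lie in $(0,2^{-k}]$. The vector $\sum_kf_k/k$ belongs to $Y_0\setminus Y_T$. Adding $w$ if necessary and normalizing, we obtain a unit vector $v\in Y_0\setminus Y_T$ with $(w,v)\ne0$.

Let $\Pi$ be the projection onto the span of $v$, and put $U=I+\varepsilon\Pi$ and $\tilde T=UT$. The operator $U$ is an isomorphism of $Y_0$, and also an isomorphism of $\mathcal R(T)$ onto $\mathcal R(\tilde T)$. By interpolation, $Y_{\tilde T}=UY_T$.

Suppose that (6.1) holds for $\tilde A$. The first step, applied to $\tilde A$, gives $z=\tilde T^*Uw'=T^*U^2w'$ with $w'\in Y_T$. Since $T^*$ is injective on $Y_0$,
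$$w=U^2w'=w'+(2\varepsilon+\varepsilon^2)(w',v)\,v .$$
As $v\notin Y_T$, we must have $(w',v)=0$. Then $w=w'$ is orthogonal to $v$, which is a contradiction. ∎

The theorem also shows that the rates of Theorem 5.1 beyond the classical limit need not survive a change of $A$ with $D$ held fixed.

## 7. Implementation and examples

In a Hilbert scale, the construction of $D$ consists of the spectral decompositions of $S$ and $G$, the triangular factorization of $I-F$, and one orthogonalization. If $\varrho$ and $K$ are known, the majorant $K[\psi_s^{-1}]^s$ may replace $\omega$, because (3.1) remains true. The constants in (3.3) do not depend on the dimension of a discretization. We make no claim about efficiency for large problems.

A simpler penalty is available if $G$ is compact, both inequalities of (1.4) hold, and closeness to $\|\cdot\|_s$ is not required. Let $Ge_k=t_ke_k$ with an orthonormal basis $(e_k)$ and $t_1\ge t_2\ge\dots$. Orthonormalize $Ae_1,Ae_2,\dots$ to obtain $q_1,q_2,\dots$, and set
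$$Dx=\sum_k\varrho(t_k)^{-1}(Ax,q_k)\,e_k .$$
The sum $\sum_{k>j}|(Ax,q_k)|^2$ is the squared distance of $Ax$ from $\operatorname{span}\{Ae_1,\dots,Ae_j\}$. By (1.4), it lies between $m^2$ and $M^2$ times $\sum_{k>j}\varrho(t_k)^2|(x,e_k)|^2$. Summation by parts with the weights $\psi_p(t_k)^{-2}$ gives
$$m\|x\|_p\le\|Dx\|_p\le M\|x\|_p\qquad(p\ge0).$$
Since $D$ maps each $\operatorname{span}\{e_1,\dots,e_j\}$ onto itself, it is an isomorphism of $X_s$. Moreover $T^*T=\psi_s(G)^2$. Thus (4.1) holds with $\tilde H=G$, and the error bounds of Sections 4 and 5 follow with $S$ replaced by $\psi_s(G)$. For matrices, this penalty needs one QR factorization.

**Example 7.1** (Dirichlet problems). Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $A$ satisfy (1.4) with $G=(-\Delta)^{-1/2}$, where $\Delta$ is the Dirichlet Laplacian. We measure smoothness in $X_p=H^p(\Omega)$, without boundary conditions, and take an integer $s\ge1$.

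We have $\mathcal R(G^{1/4})=H^{1/4}(\Omega)$; see [3, Section 4] and [13, Chapter 3]. Splitting $x$ with $P_G(t)$, and then using the interpolation inequality and Young's inequality, gives
$$\|x\|\le\frac{\|Ax\|}{m\varrho(t)}+c\,t^{1/4}\|x\|_{1/4}\le\frac{\|Ax\|}{m\varrho(t)}+\frac12\|x\|+c\,t^s\|x\|_s .$$
So A2 holds. By Weyl's law, $\mu_k\le M\varrho(ck^{-1/d})$. Theorem 5.1 and Remark 2.4(ii) show that a penalty arbitrarily close to the usual $H^s$ norm is order optimal on $H^p(\Omega)$ for every $p\ge s$. For the backward heat equation, where $\varrho(t)=e^{-1/t^2}$, the rate is $(\log(1/\delta))^{-p/2}$.

The test problem of [10, Section 6] is the case $\Omega=(0,1)$ and $\varrho(t)=t^2$. In the scale used there, the solutions $x^\dagger(\xi)=4\xi(1-\xi)$ and $x^\dagger(\xi)=\xi$ have smoothness below $5/2$ and $1/2$. This gives rate exponents below $5/9$ and $1/5$. With our penalty of order $s=1$, both are recovered at the rate $O(\delta^\zeta)$ for every $\zeta<1$.

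**Example 7.2** (truncated Hilbert transform). Let $I$ and $J$ be bounded intervals at positive distance. Let $A:L^2(I)\to L^2(J)$ be the Hilbert transform acting on real functions. Alaifari, Pierce and Steinerberger [1] proved that, with positive constants $c_1,c_2$ depending only on $I$ and $J$,
$$\|Ax\|\ge c_1\exp\big(-c_2\|x'\|/\|x\|\big)\,\|x\|\qquad(0\ne x\in H^1(I)).$$
Distinguishing the cases $\|x\|\le t\|x'\|$ and $\|x\|>t\|x'\|$ gives (2.7) with $s=1$ and $\varrho(t)=e^{-c_2/t}$.

Theorem 5.1 turns this single $H^1$ estimate into the rate $O((\log(1/\delta))^{-p})$ on $H^p(I)$ for every $p\ge1$. It uses one penalty of first order and no link condition. The kernel is analytic, so the singular values decay exponentially. By Remark 2.4(ii), these rates are order optimal.
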